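\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PD}{\mathtt{ProxDescent}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the optimal rate\\ of the accelerated proximal bundle method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal bundle method (PBM), combined with Nesterov's extrapolation, minimizes a smooth convex function to accuracy $\epsilon$ in $\bigO(1/\sqrt{\epsilon})$ iterations. This is a theorem of Liao, Madden, and Zheng. Its central step, that the classical descent test accepts only points accurate enough for acceleration, was proved through inexact subgradients, a quadratic inequality, and a calculus argument on its root. In this work, we obtain that step by adding two instances of the smoothness inequality. Together with two known telescoping arguments, which we give in full, this proves the theorem in about one page, with the same models, parameter range, and constants. We also show that the threshold on the descent parameter is exact for the central step when the stepsize exceeds the inverse smoothness constant.
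\end{abstract}

\section{Introduction}

A basic problem in convex optimization is
\begin{equation}\label{eq:problem}
f^\star=\min_{x\in\RR^n} f(x),
\end{equation}
where $f$ is convex and $M$-smooth, meaning that $\nabla f$ is Lipschitz with constant $M>0$. Gradient descent needs $\bigO(1/\epsilon)$ iterations to reach a point with $f(x)-f^\star\le\epsilon$. The accelerated gradient descent (AGD) of \citet{Nes83} lowers this to $\bigO(1/\sqrt{\epsilon})$, the best possible order for first-order methods \citep{Nes18}.

The \emph{proximal bundle method} (PBM) comes from nonsmooth optimization \citep{Mif77,Lem78,Kiw83}. It takes proximal steps on a lower model of $f$, and refines the model until the trial point passes a descent test. \citet{DG23} proved an $\bigO(1/\epsilon)$ bound for smooth $f$ and asked whether the method can be accelerated. \citet{FS25} reached $\bigO(\log(1/\epsilon)/\sqrt{\epsilon})$ with different models and a different test. \citet{LMZ} then obtained $\bigO(1/\sqrt{\epsilon})$ with the classical models and test, by using one cycle of the PBM in place of the gradient step of AGD. Their theorem allows any proximal parameter $\rho>0$, provided that the descent parameter $\beta$ is at least an explicit threshold.

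Their proof has three parts: the accelerated inexact proximal point theorem of \citet{MS13}, the null-step bound of \citet{DG23}, and a lemma showing that the descent test implies the error criterion of Monteiro and Svaiter. Short arguments are now available for the first two parts. The outer loop can be analyzed as in \citet{BT09}, which \citet{ZYYW26} do for a variant with $\rho=M$ and no null steps. Simple estimates for null steps appear in \citet{LZ26} and \citet{LinZ26}. For the third part, which is what permits stepsizes larger than $1/M$, we know of no proof besides the original one.

In this work, we give a direct proof of that part. If the PBM moves from $y$ to $x$, we expand $f$ around $x$ and evaluate the smoothness inequality at $y$ and at a point on the opposite side of $x$. The gradient cancels in a weighted sum, and the result is an inequality that is \emph{linear} in the model error. The descent test is also linear in this error, and comparing the two gives precisely the threshold of \citet{LMZ}. We prove the other two parts as well, so that no convergence result is quoted.

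Section~\ref{sec:prelim} recalls the bundle subroutine. Section~\ref{sec:main} states the theorem and compares our proof with earlier ones. Section~\ref{sec:proofs} contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and problem statement}\label{sec:prelim}

\subsection{Smooth convex functions}

Let $T_x(u):=f(x)+\ip{\nabla f(x)}{u-x}$ be the tangent of $f$ at $x$. We use smoothness only through
\begin{equation}\label{eq:smooth}
f(u)\le T_x(u)+\frac M2\|u-x\|^2,\qquad\forall x,u\in\RR^n,
\end{equation}
which follows by integrating $\nabla f$ along the segment from $x$ to $u$.

\subsection{The proximal bundle subroutine}

Fix a center $y\in\RR^n$ and parameters $\rho>0$ and $\beta\in(0,1)$. The subroutine $\PD(y,\beta,\rho)$ starts from $w_1=y$. At iteration $j=1,2,\ldots$, it selects a convex model $\tilde f_j:\RR^n\to\RR$ and computes the minimizer $w_{j+1}$ in
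\begin{equation}\label{eq:sub}
\eta_j:=\min_{u}\Big\{\tilde f_j(u)+\frac\rho2\|u-y\|^2\Big\}.
\end{equation}
It stops and returns $w_{j+1}$ if the \emph{descent test}
\begin{equation}\label{eq:test}
f(y)-f(w_{j+1})\ge\beta\big(f(y)-\tilde f_j(w_{j+1})\big)
\end{equation}
holds. Otherwise, iteration $j$ is called a \emph{null step}. The \emph{model error} and the \emph{aggregate cut} are
\[
e_j:=f(w_{j+1})-\tilde f_j(w_{j+1}),\qquad
\ell_j(u):=\tilde f_j(w_{j+1})+\rho\ip{y-w_{j+1}}{u-w_{j+1}}.
\]
The models are arbitrary, subject to the conditions of \citet[Assumption 1]{LMZ}.

\begin{assumption}\label{as:model}
We have $T_{w_j}\le\tilde f_j\le f$ for $j\ge1$, and $\ell_{j-1}\le\tilde f_j$ for $j\ge2$.
\end{assumption}

Optimality in \eqref{eq:sub} means that $\rho(y-w_{j+1})\in\partial\tilde f_j(w_{j+1})$, so $\ell_j\le\tilde f_j$. This fact and an expansion of the square give
\begin{equation}\label{eq:agg}
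\ell_j(u)\le f(u),\qquad
\ell_j(u)+\frac\rho2\|u-y\|^2=\eta_j+\frac\rho2\|u-w_{j+1}\|^2,\qquad\forall u\in\RR^n.
\end{equation}

\subsection{Problem statement}

The standard analysis of AGD needs only one property of the step from $y$ to $x$, the \emph{three-point inequality}
\begin{equation}\label{eq:three}
f(x)+\frac\rho2\|u-x\|^2\le f(u)+\frac\rho2\|u-y\|^2,\qquad\forall u\in\RR^n.
\end{equation}
A gradient step of size $1/\rho$ has this property when $\rho\ge M$. Our task is to show, from \eqref{eq:smooth} and \eqref{eq:agg}, that $\PD$ delivers it for any $\rho>0$ and suitable $\beta$, within a bounded number of iterations.

\section{The accelerated proximal bundle method}\label{sec:main}

\subsection{Nesterov's extrapolation with bundle steps}

The method of \citet{LMZ} starts from $z_0=x_0\in\RR^n$ and $A_0=0$. For $k=0,1,\ldots$, it sets
\begin{equation}\label{eq:alg}
\begin{gathered}
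a_k=\frac{1+\sqrt{1+4A_k}}2,\qquad A_{k+1}=A_k+a_k,\qquad y_k=\frac{A_kx_k+a_kz_k}{A_{k+1}},\\
x_{k+1}=\PD(y_k,\beta,\rho),\qquad z_{k+1}=z_k-a_k(y_k-x_{k+1}).
\end{gathered}
\end{equation}
The total iteration count is the number of subproblems \eqref{eq:sub} solved, null steps included.

\subsection{Accelerated rate for smooth convex problems}

\begin{thm}[{\citealp[Theorem 1]{LMZ}}]\label{thm:main}
Let $f$ be convex and $M$-smooth with $S:=\argmin f\ne\emptyset$, and put $D:=\dist(x_0,S)$. Suppose that Assumption~\ref{as:model} holds and that, for some $c>0$,
\begin{equation}\label{eq:param}
\rho\ge\frac Mc,\qquad \beta_c:=\frac{c+2\sqrt c+2}{c+2\sqrt c+3}\le\beta<1.
\end{equation}
Then the iterates of \eqref{eq:alg} obey
\begin{equation}\label{eq:rate}
f(x_k)-f^\star\le\frac{2\rho D^2}{k^2},\qquad\forall k\ge1.
\end{equation}
For every $\epsilon>0$, the total iteration count needed to reach some $x_k$, $k\ge0$, with $f(x_k)-f^\star\le\epsilon$ is at most
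\begin{equation}\label{eq:count}
\frac{16(M+\rho)^3}{(1-\beta)^2\rho^3}\sqrt{\frac{2\rho D^2}{\epsilon}}.
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:proofs}. Lemma~\ref{lem:outer} derives the rate from \eqref{eq:three}, Lemma~\ref{lem:descent} derives \eqref{eq:three} from the descent test, and Lemma~\ref{lem:null} counts the null steps.

\begin{rem}[Comparison with the original proof]
The new argument is the proof of Lemma~\ref{lem:descent}. It replaces Propositions 2--3 and Lemmas 2--3 of \citet{LMZ}, including their Appendices A.2--A.4. There, the authors express the step through an inexact subgradient, estimate its distance to the gradient, and apply Cauchy--Schwarz to get a quadratic inequality in the square root of an error bound. After solving it, they must show that, with $b=(1-\beta)/\beta$,
\[
b^2\bigg(M+\frac1b\Big(\rho+\frac M2\Big)+\sqrt{M^2+\frac{2M}b\Big(\rho+\frac M2\Big)}\bigg)\le\frac\rho2 .
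\]
This takes a derivative estimate, an exact evaluation at the extreme parameters, and a monotonicity argument. Both proofs use the textbook device of comparing an affine minorant with \eqref{eq:smooth} at an auxiliary point. Their point depends on the gradient. Ours lies at a fixed position on the line through the center and the output, and this choice removes all the steps just listed.
\end{rem}

\begin{rem}[Sources of the other two lemmas]
Lemma~\ref{lem:outer} is the analysis of \citet{BT09}, with the substitution of a convex combination used by \citet{Tse08} and \citet{CD15}. \citet{ZYYW26} also pass through \eqref{eq:three}; in their setting it is immediate, because $\rho=M$ and the model lies above $T_y$. In Lemma~\ref{lem:null}, the two inequalities in \eqref{eq:gain} are Lemmas 3 and 2 of \citet{LZ26}. They also underlie \citet[Proposition 4.1]{LinZ26}, and the second is classical \citep[see][]{CL93}. The two recent papers derive a geometric contraction, which gives sharper counts when $M/\rho$ is large. For Theorem~\ref{thm:main}, summing is enough. Comparing proximal gaps with $\|\nabla f(y)\|^2$ follows \citet{DG23}.
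\end{rem}

\subsection{Sharpness of the threshold}

The next statement shows that the short argument loses nothing when $\rho<M$. It is not needed for Theorem~\ref{thm:main}, and its proof is in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Let $c>1$, $0<\beta<\beta_c$, $\rho=1$, and $f(u)=cu^2/2$ on $\RR$. For some center $y$ and some model satisfying Assumption~\ref{as:model}, the point $x=\PD(y,\beta,\rho)$ violates \eqref{eq:three}.
\end{prop}

\section{Technical proofs}\label{sec:proofs}

Throughout this section, $f$ and the models are as in Theorem~\ref{thm:main}, and $\kappa:=M/\rho$.

\subsection{The outer loop}

\begin{lem}\label{lem:outer}
If \eqref{eq:three} holds with $(x,y)=(x_{k+1},y_k)$ for every $k\ge0$, then \eqref{eq:rate} holds.
\end{lem}

\begin{proof}
Let $x^\star$ be the point of $S$ nearest to $x_0$, and take $u=(A_kx_k+a_kx^\star)/A_{k+1}$. Since $a_k^2=A_k+a_k=A_{k+1}$, the updates \eqref{eq:alg} give $a_k(u-y_k)=x^\star-z_k$ and $a_k(u-x_{k+1})=x^\star-z_{k+1}$. Multiply \eqref{eq:three} by $a_k^2$ and use $A_{k+1}f(u)\le A_kf(x_k)+a_kf^\star$ to get
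\[
A_{k+1}\big(f(x_{k+1})-f^\star\big)+\frac\rho2\|x^\star-z_{k+1}\|^2
\le A_k\big(f(x_k)-f^\star\big)+\frac\rho2\|x^\star-z_k\|^2 .
\]
Hence $A_k(f(x_k)-f^\star)\le\rho D^2/2$. Also $\sqrt{A_{k+1}}=a_k\ge\frac12+\sqrt{A_k}$, so $A_k\ge k^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the central step.

\begin{lem}\label{lem:descent}
Under \eqref{eq:param}, any trial point $x=w_{j+1}$ that passes the test \eqref{eq:test} satisfies \eqref{eq:three}.
\end{lem}

\begin{proof}
Put $t=\sqrt c$, $d=y-x$, and $q=\frac\rho2\|d\|^2$. Apply \eqref{eq:smooth} at $u=x+d$ and at $u=x-d/t$, using $M\le t^2\rho$ and $\ell_j\le f$:
\begin{align*}
f(y)&\le f(x)+\ip{\nabla f(x)}{d}+t^2q,\\
f(x)-e_j-2q/t=\ell_j(x-d/t)&\le f(x)-\ip{\nabla f(x)}{d}/t+q.
\end{align*}
Adding $t$ times the second line to the first gives
\[
f(y)-f(x)\le te_j+(t^2+t+2)\,q.
\]
The test reads $f(y)-f(x)\ge\beta\big(f(y)-f(x)+e_j\big)$. As $e_j\ge0$ and $\beta\ge\beta_c$, it gives
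\[
f(y)-f(x)\ge\frac{\beta}{1-\beta}\,e_j\ge te_j+(t^2+t+2)\,e_j.
\]
Therefore $e_j\le q$, that is, $f(x)\le\tilde f_j(x)+q=\eta_j$. Now \eqref{eq:agg} yields \eqref{eq:three}.
\end{proof}

It remains to see how soon a trial point passes the test.

\begin{lem}\label{lem:null}
For any $y\in\RR^n$, $\rho>0$, and $\beta\in(0,1)$, the subroutine $\PD(y,\beta,\rho)$ stops within $2+\kappa^2/(1-\beta)$ iterations.
\end{lem}

\begin{proof}
For $j\ge2$ we have
\begin{equation}\label{eq:gain}
e_j\le\frac M2\|w_{j+1}-w_j\|^2\le\kappa(\eta_j-\eta_{j-1}).
\end{equation}
The first inequality follows from $\tilde f_j\ge T_{w_j}$ and \eqref{eq:smooth}. The second follows from $\tilde f_j\ge\ell_{j-1}$ and the identity \eqref{eq:agg} for $\ell_{j-1}$ at $u=w_{j+1}$.

Let $\gamma=\|\nabla f(y)\|^2/(2(M+\rho))$. Inserting $\tilde f_1\ge T_y$ and $\tilde f_j\le f\le T_y+\frac M2\|\cdot-y\|^2$ into \eqref{eq:sub} and minimizing the quadratics, we find
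\[
\eta_1\ge f(y)-(1+\kappa)\gamma,\qquad \eta_j\le f(y)-\gamma .
\]
At a null step, $e_j>(1-\beta)\big(f(y)-\tilde f_j(w_{j+1})\big)\ge(1-\beta)(f(y)-\eta_j)\ge(1-\beta)\gamma$. So if the first $m\ge2$ iterations are null steps, summing \eqref{eq:gain} gives
\[
(m-1)(1-\beta)\gamma<\sum_{j=2}^m e_j\le\kappa(\eta_m-\eta_1)\le\kappa^2\gamma .
\]
This forces $\gamma>0$ and $m+1<2+\kappa^2/(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iterates are well defined by Lemma~\ref{lem:null}, and Lemmas~\ref{lem:outer} and~\ref{lem:descent} give \eqref{eq:rate}. Let $s=\sqrt{2\rho D^2/\epsilon}$. If $f(x_0)-f^\star\le\epsilon$, no iteration is needed. Otherwise, \eqref{eq:smooth} around $x^\star$ gives $\epsilon<MD^2/2$, that is, $1<s\sqrt\kappa/2$. By \eqref{eq:rate}, it then suffices to call $\PD$ a total of $\lceil s\rceil\le(1+\sqrt\kappa/2)s\le2(1+\kappa)s$ times. By Lemma~\ref{lem:null}, the total iteration count is at most
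\[
\Big(2+\frac{\kappa^2}{1-\beta}\Big)\cdot2(1+\kappa)s\le\frac{4(1+\kappa)^3}{1-\beta}\,s .
\]
Since $1+\kappa=(M+\rho)/\rho$, this is smaller than \eqref{eq:count}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a short, self-contained proof of the theorem of \citet{LMZ}. Two instances of the smoothness inequality turn the classical descent test into the three-point inequality, and the rest is telescoping. For $\rho<M$, the threshold on $\beta$ cannot be lowered if that inequality is to hold for all centers and admissible models. We do not know whether an argument that spans several outer steps could give the accelerated rate for smaller $\beta$.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

For $\delta\in(1/\sqrt c,1)$, set $v=1/c$, $x=v+\delta$, and $y=x+1$. The model $\tilde f_1=\max\{T_y,T_v\}$ satisfies Assumption~\ref{as:model}. We have $f(u)-T_p(u)=\frac c2(u-p)^2$ for all $p$ and $u$, and $x$ is closer to $v$ than to $y$. Hence $\tilde f_1=T_v$ near $x$. The slope of $T_v$ is $1=y-x$, so $w_2=x$ and $e_1=c\delta^2/2$. As $\delta\downarrow1/\sqrt c$,
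\[
\frac{f(y)-f(x)}{e_1}=\frac{c+2c\delta+2}{c\delta^2}\;\longrightarrow\;c+2\sqrt c+2>\frac\beta{1-\beta}.
\]
Thus, for $\delta$ close enough to $1/\sqrt c$, the test \eqref{eq:test} holds and $\PD$ returns $x$. At $u=v$, the left side of \eqref{eq:three} exceeds the right side by
\[
\Big(\delta+\frac{c\delta^2}2\Big)+\frac{\delta^2}2-\frac{(\delta+1)^2}2=\frac{c\delta^2-1}2>0 ,
\]
so \eqref{eq:three} fails. \qed

\end{document}
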